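\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathsf{R}_T}

\title{Nonexpansive Stochastic Dynamics Can Be Learned\\ at the I.I.D.\ Rate Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $x_{t+1}=f_\star(x_t)+w_t$ on $\R^d$, where $f_\star$ is an unknown $1$-Lipschitz map and the noise is a martingale difference sequence of bounded variance. Such a system need not mix, and it may be transient. We prove that if $f_\star$ has an equilibrium, then $f_\star(x_t)$ can be predicted from the past of a single trajectory with average error $T^{-1/(d+2)}$, up to logarithms. This is the minimax rate of Lipschitz regression with independent samples on the unit cube. Without an equilibrium, the minimax exponent is exactly halved when $d\geq2$. We also determine when mixing is needed if the error is measured on a fresh trajectory. It is not needed for $d=1$. For $d\geq2$, learning $L$-contractions requires $(1-L)T\to\infty$, and up to logarithms this suffices for convergence in probability. The main tool is an entropy bound for $1$-Lipschitz maps in which the diameter of the domain is replaced by the amount of variance that the map removes.
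\end{abstract}

\section{Introduction}

A learner watches one trajectory of the system
\begin{align}
\label{eq:sys}
x_{t+1}=f_\star(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{align}
and wants to learn the map $f_\star:\R^d\to\R^d$. If $f_\star$ is linear, this is possible all the way to the boundary of stability, where the process no longer mixes \citep{simchowitz}. The same holds for generalized linear models with an expansive link \citep{jain}. For nonparametric classes the known guarantees break down at that boundary. \citet{zsm} bound the error of least squares for an $L$-contraction on a bounded state space. For Lipschitz classes their bound contains the term $((1-L)^2T)^{-1/(d+2)}$. They close by asking which problems require mixing, and whether anything beyond generalized linear models can be learned without it.

We answer these questions for the class of all \emph{nonexpansive} maps, that is, maps that are $1$-Lipschitz in the Euclidean norm. This class looks too large to be learned. The state can spread over a ball of radius $\sqrt T$, on which the class has metric entropy at least of order $T^{d/2}$. For $d\geq3$ the identity map gives a transient random walk, which has on average a bounded number of earlier samples near its current position. We show that the class can nevertheless be learned along the trajectory at the i.i.d.\ rate. The reason is that the state can spread only if $f_\star$ nearly preserves distances, and a map that nearly preserves Euclidean distances has few degrees of freedom.

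\paragraph{Problem Formulation}
Fix $T\geq2$ and $\sigma>0$. We assume that there is a filtration for which $x_t$ is $\mathcal F_{t-1}$-measurable and
\begin{align}
\label{eq:noise}
\E[w_t\mid\mathcal F_{t-1}]=0,\qquad \E\|w_t\|^2\leq\sigma^2,\qquad \E\|x_0\|^2\leq\sigma^2T.
\end{align}
The noise may be degenerate, heavy-tailed and dependent on the past. The \emph{Gaussian model} is the special case in which $x_0=0$ and the $w_t$ are i.i.d.\ $N(0,\sigma^2I/d)$. For $0\leq B\leq\sigma$ let
\[
\F_B=\big\{f \text{ nonexpansive}:\ \|f(p)-p\|\leq B\text{ for some $p$ with }\|p\|\leq\sigma\sqrt T\big\}.
\]
Maps in $\F_0$ have an equilibrium, whose location is unknown. For $B>0$ the state may escape at linear speed.

We use two criteria. A \emph{predictor} computes $\hat y_t$ from $x_0,\dots,x_t$, and its \emph{prediction risk} is
\[
\risk=\frac1T\sum_{t=0}^{T-1}\E\|\hat y_t-f_\star(x_t)\|.
\]
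An \emph{estimator} computes a function $\hat f$ from $x_0,\dots,x_T$. Its \emph{counterfactual risk}, the criterion of \citet{zsm}, is $\E\|\hat f(\xi)-f_\star(\xi)\|$. Here $\xi$ is independent of the data, and its law $\nu$ is the average of the laws of $x_0,\dots,x_{T-1}$. Predictors and estimators may be randomized.

\subsection{Contributions}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax prediction risk over $\F_B$, up to logarithms, for $d\geq2$ and also for $d=1$, $B=0$:
\[
\textnormal{minimax risk}\ \approx\ \textnormal{noise}\times\left(\frac1{\textnormal{length}}+\frac{\textnormal{drift}}{\textnormal{noise}\times\sqrt{\textnormal{length}}}\right)^{1/(d+2)}.
\]
There is no mixing time, contraction factor or burn-in in this rate. Euclidean nonexpansiveness cannot simply be relaxed. For $d\geq4$, the risk does not tend to zero for any Lipschitz constant above one, nor for nonexpansive maps of the maximum norm.

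Theorem~\ref{thm:frozen} shows that a learned model stays accurate, without updates, for almost $T$ steps. Theorem~\ref{thm:fresh} treats the counterfactual risk and shows that mixing is needed if and only if $d\geq2$.

\subsection{Further Related Work}
\citet{zt} and \citet{ztpm} move the mixing time of nonparametric least squares into a burn-in, under norm equivalence conditions on the class. Their bounds still require the dependence to decay within the observed horizon. The recent analyses of \citet{wt} and \citet{kvr} assume a geometric drift condition and ergodicity, respectively. \citet{gr} treat a semiparametric model with an unknown monotone link. For null recurrent chains, pointwise rates are governed by the number of returns \citep{kt,bdf}. For monotone regression on a scalar random walk this gives $T^{-1/6}$, and transient chains are excluded.

\citet{ghai} prove regret bounds for predicting marginally stable linear systems. \citet{dbh} predict nonexpansive nonlinear systems from partial observations. Their nonlinear dynamics are deterministic with bounded states, and their bound depends on the radius and on a spectral condition number. In our setting it is the process noise that makes the state unbounded and keeps moving it to new places.

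Our proofs borrow several ideas. Viewing the graph of a nonexpansive map through an indefinite quadratic form goes back to \citet{minty}, and identity~\eqref{eq:zar} underlies an inequality of \citet{zarantonello}. The halving argument in Appendix~\ref{app:entropy} adapts the disambiguation of partial concept classes by \citet{ahhm}; see also \citet{abch}. Lemma~\ref{lem:agg} combines exponential weights \citep{cbl} with defensive forecasting \citep{vts}. It uses sign tests in the manner of \citet{yatracos}; see \citet{lhj} for such tests in batch regression.

\subsection{Preliminaries and Notation}
The norm $\|\cdot\|$ is Euclidean, $a\wedge b=\min(a,b)$, and $d_{TV}$ is total variation distance. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$. On $\R^d\times\R^d$ let $Q(x,y)=\|x\|^2-\|y\|^2$. The \emph{defect} of a nonexpansive map $f$ is
\[
K_f(x,x')=\|x-x'\|^2-\|f(x)-f(x')\|^2\geq0,
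\]
and its \emph{dissipation} under a measure $\mu$ is
\[
\D(f,\mu)=\Big(\iint K_f\,d\mu\,d\mu\Big)^{1/2}.
\]
If $X\sim\mu$, then $\D(f,\mu)^2$ is twice the difference between the total variances of $X$ and $f(X)$. Rescaling the state preserves nonexpansiveness, so we may normalize $\sigma$ in the proofs.

\section{Results}

Our main result holds uniformly over the class and over all noise processes satisfying~\eqref{eq:noise}.

\begin{theorem}[Learning Without Mixing]
\label{thm:main}
For every $d\geq1$ and $0\leq B\leq\sigma$ there is a predictor, depending only on $(d,T,\sigma,B)$, such that for all $f_\star\in\F_B$
\[
\risk\lesssim\sigma\left(\frac1T+\frac{B}{\sigma\sqrt T}\right)^{\frac1{d+2}}\log^4T.
\]
\end{theorem}

For $B\leq\sigma/\sqrt T$ this is the i.i.d.\ rate of \citet{stone}, up to logarithms. For $B=\sigma$ the rate is $T^{-1/(2d+4)}$. Both terms are necessary.

\begin{theorem}[Lower Bounds]
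\label{thm:lower}
In the Gaussian model, every predictor satisfies the following.
\begin{itemize}
\item[(a)] For $d\geq1$, $\ \sup_{f_\star\in\F_0}\risk\gtrsim\sigma T^{-1/(d+2)}$.
\item[(b)] For $d\geq2$, $\ \sup_{f_\star\in\F_B}\risk\gtrsim\sigma\big(B/(\sigma\sqrt T)\big)^{1/(d+2)}$.
\item[(c)] Let $d\geq4$ and $L>1$. Over the maps that fix the origin, are $L$-Lipschitz in the Euclidean norm and are $1$-Lipschitz in the maximum norm, $\sup_{f_\star}\risk\geq c(d,L)\,\sigma>0$.
\end{itemize}
\end{theorem}

\subsection{When Is Mixing Needed? Frozen Models and Fresh Trajectories}

The predictor of Theorem~\ref{thm:main} is updated at every step. Planning and simulation call for a fixed function that is accurate on states not yet seen. Such a function can be learned for all horizons up to $T/\mathrm{polylog}\,T$, again without mixing. We measure its error truncated at the noise level.

\begin{theorem}[Frozen Models]
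\label{thm:frozen}
Let $1\leq H\leq T$ be an integer. There are estimates $\hat f_0,\hat f_1,\dots$, with $\hat f_b$ computed from $x_0,\dots,x_{bH}$, such that for all $f_\star\in\F_0$
\[
\frac1T\sum_{t=0}^{T-1}\E\Big[\sigma\wedge\|\hat f_{\lfloor t/H\rfloor}(x_t)-f_\star(x_t)\|\Big]\lesssim\sigma\Big(T^{-\frac1{d+2}}+(H/T)^{\frac1{d+1}}\Big)\log^4T.
\]
\end{theorem}

For an entire fresh trajectory, the answer depends on the dimension.

\begin{theorem}[Fresh Trajectories]
\label{thm:fresh}
In the Gaussian model, let $f_\star$ range over the $L$-Lipschitz maps with $f_\star(0)=0$.
\begin{itemize}
\item[(a)] If $d=1$ and $L=1$, there is an estimator with
\[
\sup_{f_\star}\E|\hat f(\xi)-f_\star(\xi)|\lesssim\sigma T^{-1/3}\log^6T.
\]
\item[(b)] If $d\geq2$, $\kappa\geq0$, $T\geq2\kappa+2$ and $L=1-\kappa/T$, every estimator has
\[
\sup_{f_\star}\E\big[\sigma\wedge\|\hat f(\xi)-f_\star(\xi)\|\big]\geq c(d,\kappa)\,\sigma>0.
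\]
\item[(c)] If $d\geq1$ and $L<1$, there is an estimator with
\[
\sup_{f_\star}\E\big[\sigma\wedge\|\hat f(\xi)-f_\star(\xi)\|\big]\lesssim\sigma\Big(T^{-\frac1{d+2}}+((1-L)T)^{-\frac1{d+1}}\Big)\log^5T.
\]
\end{itemize}
\end{theorem}

Part (a) should be compared with Example~1 of \citet{zsm}. For Gaussian noise, and at the cost of logarithms, it removes both the factor $(1-L)^{-2/3}$ and the assumption of a bounded range.

\subsection{Summary}
A nonexpansive system with an equilibrium can be predicted at the i.i.d.\ rate in every dimension, whether or not it mixes. Mixing is required for transferring the model to a fresh trajectory of full length, and only when $d\geq2$. In that case the threshold is $(1-L)T\approx1$, up to logarithms.

\section{Proof Strategy for Theorem~\ref{thm:main}}
\label{sec:strategy}

In this section $\sigma=1$. The first ingredient is an entropy bound in which the size of the domain appears only inside a logarithm.

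\begin{proposition}[Dissipation Controls Entropy]
\label{prop:entropy}
Let $R\geq1$ and $\e\in(0,1]$. There is a finite family $\G$ of bounded Borel maps $\R^d\to\R^d$ with
\[
\log|\G|\lesssim\e^{-d}\log^3(2R/\e)
\]
and the following property. For every nonexpansive $f$ and every probability measure $\mu$ with $\int(\|x\|^2+\|f(x)\|^2)\,d\mu\leq R^2$,
\[
\min_{g\in\G}\int\|g-f\|\,d\mu\lesssim\e\,\big(1+\D(f,\mu)\big).
\]
\end{proposition}

The family does not depend on $\mu$, so the learner can construct it. The second ingredient is an energy balance: over time, the map can remove only as much variance as the noise and the initial condition supply.

\begin{proposition}[Trajectories Dissipate Little]
\label{prop:diss}
Let $f_\star\in\F_B$ and $1\leq n\leq T$. Split $\{0,\dots,T-1\}$ into consecutive blocks $I_b$ of length $n$, the last possibly shorter. Let $\nu_b$ be the average of the laws of $x_t$ over $t\in I_b$. Then
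\[
\frac1T\sum_b|I_b|\,\D(f_\star,\nu_b)\lesssim1+\frac{Bn}{\sqrt T}.
\]
\end{proposition}

For $B=0$ we may take a single block. On the region that the system visits, the class is then about as complex as the Lipschitz class on a unit cube.

\subsection{Aggregation with Unbounded States}
It remains to compete with the best member of $\G$. Standard regret bounds scale with the range of the predictions, which is polynomial in $T$. We avoid this with a pilot predictor, which is not consistent but has error comparable to the noise.

\begin{lemma}[Pilot]
\label{lem:pilot}
There is a predictor $\tilde y_t$ such that $\sum_{t<T}\E\|x_{t+1}-\tilde y_t\|^2\lesssim T\log^5T$ for all $f_\star\in\F_B$.
\end{lemma}

\begin{lemma}[Aggregation]
\label{lem:agg}
Let $\G$ be a finite family of bounded Borel maps, $I$ an interval of times and $\lambda>0$. There is a predictor such that, for every $g\in\G$,
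\[
\sum_{t\in I}\E\|\hat y_t-f_\star(x_t)\|\leq2\sum_{t\in I}\E\|g(x_t)-f_\star(x_t)\|+\frac{\log|\G|}\lambda+\frac\lambda2\sum_{t\in I}\E\|x_{t+1}-\tilde y_t\|^2.
\]
\end{lemma}

This predictor is a weighted geometric median of the points $g(x_t)$, shrunk toward the pilot. Appendix~\ref{app:main} combines the four statements.

\section{Applications of Theorem~\ref{thm:main}}

\begin{example}[Unknown links]
Let $x_{t+1}=\phi(A_\star x_t)+w_t$, where $\|A_\star\|_{\mathrm{op}}\leq1$ and $\phi:\R^d\to\R^d$ is nonexpansive with $\phi(0)=0$. Then $\risk\lesssim\sigma T^{-1/(d+2)}\log^4T$. The link need not be known, invertible or coordinatewise.
\end{example}

\begin{example}[Noisy gradient dynamics]
Let $x_{t+1}=x_t-\eta\nabla U(x_t)+w_t$, where $U$ is an unknown convex function with $\beta$-Lipschitz gradient and $0<\eta\leq2/\beta$. The gradient step is nonexpansive. If $U$ has a minimizer of norm at most $\sigma\sqrt T$, then $\eta\nabla U(x_t)$ can be predicted at the i.i.d.\ rate. The potential need not be strongly convex or even confining.
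\end{example}

\begin{example}[Long-range forecasts]
Let the noise be i.i.d., with $x_0=0$ and $f_\star(0)=0$, and let $H\leq T/2$. By synchronous coupling, $F(x)=\E[x_H\mid x_0=x]$ is nonexpansive. The sequence $(x_{kH})$ satisfies \eqref{eq:sys} and \eqref{eq:noise} with map $F$, length $T'=\lfloor T/H\rfloor$ and noise level $\sigma'=\sigma\sqrt H$.

Let $p$ be the fixed point of the contraction $(1-1/T')F$. Since $\|F(p)\|^2\leq\|p\|^2+\sigma'^2$, we have $\|p\|\leq\|F(p)\|\leq\sigma'\sqrt{T'}$ and $\|F(p)-p\|\leq\sigma'/\sqrt{T'}$. The $H$-step conditional mean can therefore be predicted with average error
\[
\lesssim\sigma\sqrt H\,(H/T)^{1/(d+2)}\log^4T.
\]
\end{example}

\section{Discussion}
Stability is usually invoked to show that a trajectory behaves like an independent sample. We have used it to show that the function class is small where the trajectory goes, and this remains true at the boundary of stability.

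Several questions are left open. Our predictor enumerates an exponentially large family, and we do not know an efficient one with the same rate. Our bounds concern the unsquared error, as in \citet{zsm}, and we have not determined the rate for squared error under light-tailed noise. Finally, Theorem~\ref{thm:fresh} locates the threshold for counterfactual learning when $d\geq2$, but we do not claim that the exponent $1/(d+1)$ above the threshold is sharp.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\sigma=1$, and write $f=f_\star$ and $K=K_f$. Let $f^j$ denote the $j$th iterate. By nonexpansiveness and \eqref{eq:noise}, the mean squared distance between the trajectory and a noiseless orbit grows by at most one per step. Also $\|f^t(p)-p\|\leq Bt$. Comparing with the orbits of $x_s$ and of $p$ gives
\begin{align}
\label{eq:moments}
\E\|x_{s+j}-f^j(x_s)\|^2\leq j,\qquad \E\|x_t\|^2\lesssim T+B^2t^2\lesssim T^2\quad(t\leq T).
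\end{align}
Moreover $\E\|f(x_t)\|^2\leq\E\|x_{t+1}\|^2$. Hence every $\nu_b$ meets the moment condition of Proposition~\ref{prop:entropy} with $R=CT$. Set
\[
n=\lceil T\wedge(\sqrt T/B)\rceil,\qquad \e=n^{-1/(d+2)},\qquad\lambda=\e/\log T,
\]
with $n=T$ if $B=0$. Take $\G$ from Proposition~\ref{prop:entropy}, and run the predictor of Lemma~\ref{lem:agg} separately on each of the at most $2T/n$ blocks. On block $b$, compare with the best approximation of $f$ in $L^1(\nu_b)$, which is a deterministic element of $\G$. Proposition~\ref{prop:diss} and Lemma~\ref{lem:pilot} give
\[
\risk\lesssim\e\Big(1+\frac{Bn}{\sqrt T}\Big)+\frac{\e^{-d}\log^3T}{\lambda n}+\lambda\log^5T\lesssim\e\log^4T.
\]
Since $1/n\leq1/T+B/\sqrt T$, the theorem follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:diss}}
Let $(x'_t)$ be an independent copy of the trajectory. Expanding the square gives
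\[
\E K(x_s,x'_t)\leq\E\|x_s-x'_t\|^2-\E\|x_{s+1}-x'_{t+1}\|^2+2.
\]
This telescopes along diagonals. For $0\leq j<n$, by \eqref{eq:moments},
\[
\sum_{s=0}^{T-1-j}\E K(x_s,x'_{s+j})\leq\E\|x_0-x'_j\|^2+2T\lesssim T+B^2n^2.
\]
Since $K$ is symmetric and nonnegative,
\[
\sum_b|I_b|^2\D(f,\nu_b)^2=\sum_b\sum_{s,t\in I_b}\E K(x_s,x'_t)\lesssim n(T+B^2n^2).
\]
Cauchy--Schwarz over the at most $2T/n$ blocks completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pilot}}
We find an approximate linear relation among the recent states and shift it forward in time. Let $m=d\lceil\log_2(T+1)\rceil$. For $t<m$ put $\tilde y_t=0$. By \eqref{eq:moments}, these times contribute $\lesssim m^2T$.

Fix $t\geq m$, and let $\delta_s=x_s-x_{s-1}$ and $S_t=\sum_{j=0}^{m-1}\|\delta_{t-j}\|$. The $2^m$ subset sums of these $m$ increments lie in a ball of radius $S_t$. By comparing volumes, two of them are within $2S_t/(2^{m/d}-1)\leq2S_t/T$ of each other. So there is a nonzero $c\in\{-1,0,1\}^m$ with
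\[
\Big\|\sum_{j=0}^{m-1}c_j\delta_{t-j}\Big\|\leq2S_t/T.
\]
Take the first such $c$ in a fixed order. Let $i$ be its first nonzero index, and change the sign of $c$ so that $c_i=1$. Define
\[
\tilde y_t=x_t-\sum_{j>i}c_j\delta_{t+1+i-j},\qquad e_k=\sum_{j\geq i}c_j\delta_{t-j+k}\quad(0\leq k\leq i+1).
\]
Then $\tilde y_t$ depends only on $x_0,\dots,x_t$, and $x_{t+1}-\tilde y_t=e_{i+1}$.

Let $W=\{t-m,\dots,t\}$ and $\Gamma_t=\sum_{s,s'\in W}K(x_s,x_{s'})$. For each $k\leq i$ there are coefficients with $\sum_{s\in W} b_s=0$ and $|b_s|\leq2$ such that
\[
e_k=\sum_{s\in W}b_sx_s,\qquad e_{k+1}=\sum_{s\in W}b_sf(x_s)+\sum_{s\in W}b_sw_s.
\]
Coefficients that sum to zero satisfy $\|\sum b_sy_s\|^2=-\frac12\sum b_sb_{s'}\|y_s-y_{s'}\|^2$ for any vectors $y_s$. Therefore
\begin{align}
\label{eq:zar}
\Big\|\sum_sb_sf(x_s)\Big\|^2=\|e_k\|^2+\frac12\sum_{s,s'}b_sb_{s'}K(x_s,x_{s'})\leq\|e_k\|^2+2\Gamma_t.
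\end{align}
After $i+1\leq m$ shifts we obtain a pathwise bound that does not involve $c$:
\begin{align}
\label{eq:pilot}
\|x_{t+1}-\tilde y_t\|\leq2S_t/T+m\sqrt{2\Gamma_t}+2m\sum_{s\in W}\|w_s\|.
\end{align}
The first and third terms have second moments $\lesssim m^2$ and $\lesssim m^4$.

To bound $\Gamma_t$, fix $1\leq j\leq m<T$ and let $\Delta_s=\E\|x_{s+j}-x_s\|^2$. Then
\[
\Delta_{s+1}\leq\Delta_s-\E K(x_s,x_{s+j})-2\E\langle f(x_{s+j})-f(x_s),w_s\rangle+2.
\]
In the inner product we may replace $f(x_s)$ by $f^{j+1}(x_s)$, since both are $\mathcal F_{s-1}$-measurable. By \eqref{eq:moments}, its expectation is then at most $\sqrt j$ in absolute value. Telescoping gives
\[
\sum_{s=0}^{T-1-j}\E K(x_s,x_{s+j})\leq\Delta_0+4T\sqrt j\lesssim Tj.
\]
Each pair of times lies in at most $m+1$ windows, so $\sum_t\E\Gamma_t\lesssim m^3T$. Squaring \eqref{eq:pilot} and summing over $t$ gives $\lesssim m^5T$. \hfill$\blacksquare$

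\subsection{Proof of Lemma~\ref{lem:agg}}
Start with uniform weights $p_t$ on $\G$ at the first time in $I$. At time $t$, let $\hat y_t$ be the minimizer of
\[
y\mapsto\sum_gp_t(g)\|g(x_t)-y\|+\frac\lambda2\|y-\tilde y_t\|^2.
\]
By optimality there are vectors $u_t(g)$ of norm at most one with
\[
\langle u_t(g),g(x_t)-\hat y_t\rangle=\|g(x_t)-\hat y_t\|,\qquad\sum_gp_t(g)u_t(g)=\lambda(\hat y_t-\tilde y_t).
\]
We use the same vector for all $g$ with $g(x_t)=\hat y_t$. This determines the $u_t(g)$ as measurable functions of $x_0,\dots,x_t$. Since $\|\hat y_t-\tilde y_t\|\leq1/\lambda$, the expectations below are finite. Put $e_t=x_{t+1}-\hat y_t$ and $r_t(g)=\langle u_t(g),e_t\rangle$, and update $p_{t+1}(g)\propto p_t(g)\exp(\lambda r_t(g))$.

Since $|r_t(g)|\leq\|e_t\|$, Hoeffding's lemma gives
\[
\frac1\lambda\log\sum_gp_t(g)\exp(\lambda r_t(g))\leq\lambda\langle\hat y_t-\tilde y_t,e_t\rangle+\frac\lambda2\|e_t\|^2\leq\frac\lambda2\|x_{t+1}-\tilde y_t\|^2.
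\]
Summing over $t$, we find for every $g$ that
\[
\sum_{t\in I}r_t(g)\leq\frac{\log|\G|}\lambda+\frac\lambda2\sum_{t\in I}\|x_{t+1}-\tilde y_t\|^2.
\]
On the other hand, $u_t(g)$ is $\mathcal F_{t-1}$-measurable, so
\begin{align*}
\E r_t(g)=\E\langle u_t(g),f(x_t)-\hat y_t\rangle&\geq\E\|g(x_t)-\hat y_t\|-\E\|g(x_t)-f(x_t)\|\\
&\geq\E\|f(x_t)-\hat y_t\|-2\E\|g(x_t)-f(x_t)\|.
\end{align*}
The last two displays prove the lemma. \hfill$\blacksquare$

\section{Proof of the Entropy Bound, Proposition~\ref{prop:entropy}}
\label{app:entropy}

The square root of the defect is not a metric. Even so, it obeys the packing bound of a $d$-dimensional norm.

\begin{lemma}
\label{lem:pack}
Let $0<\delta\leq r$. If $z_1,\dots,z_N\in\R^{2d}$ satisfy $\delta^2\leq Q(z_i-z_j)\leq r^2$ for all $i\neq j$, then $N\leq(1+4dr/\delta)^d$.
\end{lemma}

\begin{proof}
Assume $N\geq2$ and translate so that $z_1=0$. The points span a space of dimension $p\leq2d$. Among them choose a basis $b_1,\dots,b_p$ of maximal volume. By Cramer's rule, each $z_i$ has coordinates $c_i\in[-1,1]^p$ in this basis. The matrix of $Q$ has entries
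\[
G_{kl}=\tfrac12\big(Q(b_k)+Q(b_l)-Q(b_k-b_l)\big)\in[-r^2,r^2],
\]
so $\|G\|_{\mathrm{op}}\leq pr^2$. It has at most $d$ positive eigenvalues, because every subspace of $\R^{2d}$ of dimension greater than $d$ meets $\{0\}\times\R^d$ nontrivially. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. Then
\[
\delta^2\leq(c_i-c_j)^\top G(c_i-c_j)\leq pr^2\|\Pi c_i-\Pi c_j\|^2.
\]
Thus the points $\Pi c_i$ are $\delta/(r\sqrt p)$-separated in a ball of radius $\sqrt p$ and dimension at most $d$. Comparing volumes proves the claim.
\end{proof}

The next lemma turns a bound on the average defect into a pointwise bound.

\begin{lemma}
\label{lem:weights}
Let $f$ be nonexpansive, and let $\mu$ be a nonzero finite measure with compact support $\mathsf X$. There is a continuous $a_0:\mathsf X\to[0,\infty)$ such that
\[
K_f(x,x')\leq a_0(x)a_0(x')\ \text{ on }\mathsf X\times\mathsf X,\qquad \int a_0\,d\mu\leq(2d+2)\D(f,\mu).
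\]
\end{lemma}

\begin{proof}
Let $W$ be the space of functions on $\mathsf X$ spanned by $1$, $Q(x,f(x))$ and the coordinates of $x$ and $f(x)$. Its dimension is at most $2d+2$, and $K_f\in W\otimes W$. Its elements are continuous, so the $L^1(\mu)$ seminorm is a norm on $W$. By Auerbach's lemma, $W$ has a basis $(\phi_i)$ of unit vectors whose dual functionals have norm one. By Hahn--Banach, these functionals are given by integration against functions with $|\psi_i|\leq1$. Write $K_f(x,x')=\sum_{i,j}\kappa_{ij}\phi_i(x)\phi_j(x')$. Since $K_f\geq0$,
\[
|\kappa_{ij}|=\Big|\iint K_f(x,x')\psi_i(x)\psi_j(x')\,d\mu\,d\mu\Big|\leq\D(f,\mu)^2.
\]
Take $a_0=\D(f,\mu)\sum_i|\phi_i|$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:entropy}}
Let $\bar R=2R^2/\e$, $\eta=\e^2/(16\bar R)$ and $\ell=\log(2R/\e)$. Let $\mathsf N$ be an $\eta$-net of the ball of radius $\bar R$, contained in that ball, with $\log|\mathsf N|\lesssim\ell$. Write $[x]$ for the point of $\mathsf N$ nearest to $x$. Let $\mathsf A$ be the set of powers of two in $[1,8\bar R^2)$. Ties are always broken in a fixed order. We need four definitions.
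\begin{itemize}
\item A \emph{mark} is a triple $(x,y,a)\in\mathsf N\times\mathsf N\times\mathsf A$. We call $x$ its site, $y$ its value and $a$ its level. The number $N$ of marks satisfies $\log N\lesssim\ell$.
\item Marks $(x,y,a)$ and $(x',y',a')$ are \emph{compatible} if $-\e^2\leq Q(x-x',y-y')\leq2aa'$.
\item A \emph{fork} is an unordered pair of marks with the same site and $\|y-y'\|>2\e\max(a,a')$. The two marks of a fork are incompatible.
\item A \emph{ladder} is a set of forks, possibly empty, such that marks taken from different forks are always compatible.
\end{itemize}

\emph{Step 1: ladders are short.} For the $i$th fork of a ladder, define the midpoint $z_i=(x_i,(y_i+y_i')/2)$ and the half-width $h_i=\|y_i-y_i'\|/2\in(\e,\bar R]$. Both of its levels are less than $h_i/\e$. For $i\neq j$, average $Q$ over the four differences between a mark of fork $i$ and a mark of fork $j$. The cross terms cancel and leave $Q(z_i-z_j)-h_i^2-h_j^2$. Compatibility therefore gives
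\[
h_i^2+h_j^2-\e^2\leq Q(z_i-z_j)\leq h_i^2+h_j^2+2h_ih_j/\e^2.
\]
If $h_i,h_j\in(\rho,2\rho]$ with $\rho\geq\e$, then $\rho^2\leq Q(z_i-z_j)\leq16\rho^2/\e^2$. By Lemma~\ref{lem:pack}, each such dyadic range contains at most $(1+16d/\e)^d$ forks. So every ladder has at most $k\lesssim\e^{-d}\ell$ forks.

\emph{Step 2: a potential.} For a set $S$ of marks, let $\mathcal L(S)$ be the set of ladders all of whose marks are compatible with every mark of $S$. Let $\Phi(S)=|\mathcal L(S)|$. Then $\Phi(S)\geq1$, and
\[
\log\Phi(\emptyset)\leq k\log(1+N^2)\lesssim\e^{-d}\ell^2.
\]
Suppose that $\{m,m'\}$ is a fork whose marks are both compatible with all of $S$. We claim that
\begin{align}
\label{eq:halving}
\Phi(S\cup\{m\})+\Phi(S\cup\{m'\})\leq\Phi(S).
\end{align}
Write $\mathcal L=\mathcal L(S\cup\{m\})$ and $\mathcal L'=\mathcal L(S\cup\{m'\})$. Both are contained in $\mathcal L(S)$. Neither contains a ladder that uses the fork $\{m,m'\}$, because $m$ and $m'$ are incompatible. Adding this fork thus maps $\mathcal L\cap\mathcal L'$ injectively into $\mathcal L(S)\setminus(\mathcal L\cup\mathcal L')$. This proves \eqref{eq:halving}.

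\emph{Step 3: the family.} Call a mark $m$ \emph{heavy for $S$} if it is compatible with all of $S$ and $\Phi(S\cup\{m\})>\Phi(S)/2$. By \eqref{eq:halving}, two heavy marks never form a fork. Let $g_S(x)$ be the value of a heavy mark of smallest level among those with site $[x]$, or $0$ if there is none. Define
\[
\G=\{g_S:\ |S|\leq\log_2\Phi(\emptyset)\}.
\]
Then $\log|\G|\lesssim\e^{-d}\ell^3$, and every member of $\G$ is bounded by $\bar R$.

\emph{Step 4: approximation.} Fix $f$ and $\mu$, and let $E=\{x:\|x\|^2+\|f(x)\|^2\leq\bar R^2\}$. This set is compact and $\mu(E)\geq3/4$. Off $E$, every $g\in\G$ satisfies $\|g(x)-f(x)\|\leq2(\|x\|^2+\|f(x)\|^2)/\bar R$. So the complement of $E$ contributes at most $\e$ to the error.

Apply Lemma~\ref{lem:weights} to the restriction of $\mu$ to $E$, whose support we call $\mathsf X$. For $x\in\mathsf X$, let $a(x)$ be the least element of $\mathsf A$ that is at least $a_0(x)\wedge4\bar R^2$. Then $a\leq1+2a_0$. We still have $K_f(x,x')\leq a(x)a(x')$, because $K_f\leq4\bar R^2$ on $\mathsf X\times\mathsf X$ and $a\geq1$. Call $([x],[f(x)],a(x))$, for $x\in\mathsf X$, the \emph{true marks}. Rounding changes $K_f(x,x')$ by at most $16\bar R\eta=\e^2$, so the true marks are pairwise compatible.

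Start from $S=\emptyset$. While some true mark is not heavy for $S$, add it to $S$. Each addition at least halves $\Phi$, so the procedure stops with $|S|\leq\log_2\Phi(\emptyset)$. At that point every true mark is heavy. For $x\in\mathsf X$, the mark that defines $g_S(x)$ then has level at most $a(x)$, and it does not form a fork with the true mark of $x$. Hence
\[
\|g_S(x)-f(x)\|\leq2\e a(x)+\eta.
\]
Integrating and using Lemma~\ref{lem:weights} completes the proof. \hfill$\blacksquare$

\section{Proofs of the Lower Bounds}

In this appendix $\sigma^2=d$, so that $w_t\sim N(0,I)$. Write $x=(u,v)\in\R^p\times\R^k$, with $p\geq0$ and $k\geq1$. Let $e_1$ be the first basis vector of $\R^k$. We use maps of the form
\begin{align}
\label{eq:tri}
f(u,v)=\big(h(u),\ \phi(\theta u,v)\,e_1\big),
\end{align}
where $\phi:\R^d\to[-1,1]$ is $1$-Lipschitz in the maximum norm and $\phi(0)=0$. The process $(u_t)$ does not depend on $\phi$.

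\begin{lemma}
\label{lem:assouad}
Fix $h$, $\theta>0$, $N>0$ and $\e$ with $1/\e\in\mathbb N$. Suppose that $N\e^{k+2}\leq2^{-p-3}$ and
\[
\sum_{s<t}\Prob(\theta\|u_t-u_s\|_\infty\leq\e)\leq N\qquad\text{for all }t<T.
\]
Then every predictor has $\sup_\phi\risk\gtrsim\e$.
\end{lemma}

\begin{proof}
We use Assouad's method. Tile $\R^p$ with cubes of side $\e$, which we call cells, and shift the tiling uniformly at random. Tile $[0,1]^k$ with cubes of the same side. For each product cube $i$, let $\phi_i$ be the maximum-norm distance to its complement. Take $\phi=\sum_i\omega_i\phi_i$ with independent uniform signs $\omega_i$. This function is admissible in \eqref{eq:tri}.

Fix $t\geq1$. With probability $2^{-p}$, the point $\theta u_t$ is at distance at least $\e/4$ from the boundary of its cell. By Markov's inequality, with probability at least $2^{-p-1}$ this happens and the cell has also been visited at most $2^{p+1}N$ times before. Condition on a shift and a path $(u_s)$ with both properties, and on any randomness of the predictor.

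Consider one of the $\e^{-k}$ cubes $i$ above this cell, and condition on all the other signs. Let $P_\pm$ be the laws of $(v_0,\dots,v_{t-1})$ for $\omega_i=\pm1$. For $s\geq1$ the density of $v_s$ is at most one, and $\phi_i(0)=0$. Hence
\[
\mathrm{KL}(P_+\|P_-)\leq2\sum_{s<t}\E_+\phi_i(\theta u_s,v_s)^2\leq2\cdot2^{p+1}N\e^{k+2}\leq\tfrac12.
\]
Pinsker's inequality gives $d_{TV}(P_+,P_-)\leq1/2$. Under either sign, the density of $v_t$ given the past is $\gtrsim1$ on $[0,1]^k$. The two possible values of $f(u_t,v)$ are $2\phi_i(\theta u_t,v)$ apart. So the expected error on the event that $(\theta u_t,v_t)$ lies in cube $i$, averaged over $\omega_i$, is
\[
\gtrsim\big(1-d_{TV}(P_+,P_-)\big)\int\phi_i(\theta u_t,v)\,dv\gtrsim\e^{k+1}.
\]
Sum over the $\e^{-k}$ cubes and average over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
(a) Apply Lemma~\ref{lem:assouad} with $p=0$, $N=T$ and $\e\asymp T^{-1/(d+2)}$.

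(b) Assume $B>0$. Take $p=1$, $\theta=T^{-1/2}$ and $h(u)=\alpha u+B$, where $\alpha=1-1/T$. Since $\alpha^2+\theta^2\leq1$, the maps \eqref{eq:tri} are nonexpansive. They satisfy $\|f(0)\|=B$, so they lie in $\F_B$.

Let $j=t-s$. Since $\alpha^T\geq1/4$, the Gaussian variable $u_t-u_s$ has mean at least $Bj/4$. Its variance is $\sum_{i<j}\alpha^{2i}+(1-\alpha^j)^2\operatorname{Var}u_s$, which lies in $[j/16,2j]$. Put $\gamma=\e\sqrt T$. For $j>8\gamma/B$, the density of $u_t-u_s$ on $[-\gamma,\gamma]$ is at most $2j^{-1/2}e^{-B^2j/256}$. Therefore
\[
\sum_{s<t}\Prob(|u_t-u_s|\leq\gamma)\leq\frac{8\gamma}B+4\gamma\sum_{j\geq1}j^{-1/2}e^{-B^2j/256}\lesssim\frac{\e\sqrt T}B.
\]
As $k=d-1$, Lemma~\ref{lem:assouad} applies with $\e\asymp(B/\sqrt T)^{1/(d+2)}$.

(c) Take $p=3$, $h(u)=u$ and $\theta=1\wedge\sqrt{L^2-1}$. The maps \eqref{eq:tri} lie in the stated class. We have $\Prob(\theta\|u_t-u_{t-j}\|_\infty\leq1)\lesssim\theta^{-3}j^{-3/2}$, which is summable in $j$. So Lemma~\ref{lem:assouad} applies with an $\e$ that does not depend on $T$. \hfill$\blacksquare$

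\subsection{Proof of Theorem~\ref{thm:fresh}(b)}
Take $p=1$, $\alpha=1-(\kappa+1)/T\geq1/2$ and $a=2\cdot4^{\kappa+1}$. Let $\psi(z)=1\wedge(z-a)_+$ and
\[
f_\pm(u,v)=\big(\alpha u,\ \pm\psi(u/\sqrt T)\,e_1\big).
\]
These maps fix the origin. They are $L$-Lipschitz because $\alpha^2+1/T\leq(1-\kappa/T)^2$.

The process $\alpha^{-t}u_t$ is a martingale, and $\alpha^T\geq4^{-\kappa-1}$. By Kolmogorov's inequality, $\max_{t\leq T}|u_t|\leq a\sqrt T$ with probability at least $1/2$. On this event the two systems, driven by the same noise, produce identical data.

On the fresh trajectory, $\operatorname{Var}u_t\geq16^{-\kappa-1}t$. So the first coordinate of $\xi$ exceeds $(a+1)\sqrt T$ with probability at least $c(\kappa)>0$. Given the time index and the fresh path $(u_t)$, the other coordinates are Gaussian with identity covariance, and their means under the two systems are at most $2$ apart. They can be coupled to agree with probability at least $0.3$.

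Thus, with probability at least $0.15\,c(\kappa)$, the data and $\xi$ are the same for both systems while $\|f_+(\xi)-f_-(\xi)\|=2$. On that event the two truncated errors sum to at least one. \hfill$\blacksquare$

\section{Proofs of the Counterfactual Upper Bounds}

In this appendix $\sigma=1$ and $f=f_\star$. In the Gaussian model, $P$ denotes the transition kernel.

\subsection{Proof of Theorem~\ref{thm:frozen}}
We use the predictions $\hat y_t$ of Theorem~\ref{thm:main} as denoised labels. Take $\G$ from Proposition~\ref{prop:entropy} with $\e=(H/T)^{1/(d+1)}$ and $R=CT$. By Proposition~\ref{prop:diss} with $n=T$, some $g_\star\in\G$ has $\int\|g_\star-f\|\,d\nu\lesssim\e$. Split time into blocks $I_b$ of length $H$ and define
\[
c_b(g)=\frac1H\sum_{t\in I_b}1\wedge\|g(x_t)-\hat y_t\|\in[0,1].
\]
Using independent randomness, draw $\hat f_b$ from the weights $q_b(g)\propto\exp(-\sum_{b'<b}c_{b'}(g))$. Since $e^{-z}\leq1-z/2$ on $[0,1]$, tracking the total weight gives
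\[
\sum_b\sum_gq_b(g)c_b(g)\leq2\sum_bc_b(g_\star)+2\log|\G|.
\]
Multiply by $H/T$ and take expectations. By the triangle inequality for the truncated distance, the risk in the theorem is at most
\[
3\risk+2\int\|g_\star-f\|\,d\nu+\frac{2H}T\log|\G|\lesssim\big(T^{-1/(d+2)}+\e\big)\log^4T.\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem~\ref{thm:fresh}(c)}
Let $h=\lceil2\log T/(1-L)\rceil$. If $2h>T$ the claim is trivial, so assume $2h\leq T$. The chain has an invariant law $\pi$ with second moment at most $1/(1-L^2)\leq T$, and $\E\|x_t\|^2\leq T$. Couple two chains synchronously for $j-1$ steps, and then compare the two Gaussian laws at step $j$. This gives
\[
d_{TV}(P^j(x,\cdot),\pi)\lesssim L^j\int\|x-x'\|\,d\pi(x').
\]
Hence $\E\,d_{TV}(P^j(x_t,\cdot),\pi)\lesssim1/T$ for $j\geq h$, and $d_{TV}(\nu,\pi)\lesssim h/T$.

Apply Theorem~\ref{thm:frozen} with $H=2h$, and output $\hat f=\hat f_b$ for a uniformly chosen complete block $b$. The second halves of the complete blocks contain at least $T/4$ times. At each such time $t$, the law of $(\hat f_{\lfloor t/H\rfloor},x_t)$ is within $O(1/T)$ of the law in which $x_t$ is replaced by an independent draw from $\pi$. So the truncated risk of $\hat f$ under $\pi$ is at most four times the bound of Theorem~\ref{thm:frozen}, plus $O(1/T)$. Passing from $\pi$ to $\nu$ adds $O(h/T)$. \hfill$\blacksquare$

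\subsection{Proof of Theorem~\ref{thm:fresh}(a)}
We show that either $f$ is close to $x\mapsto\pm x$, or the chain mixes within about $T^{2/3}$ steps. The estimator will satisfy $|\hat f(x)|\leq|x|$. Since $\E\xi^2\leq T$, we may assume that $T$ is large. Call an event \emph{likely} if it fails with probability $O(T^{-2})$. By Cauchy--Schwarz, such a failure contributes $O(T^{-1/2})$ to the risk.

For $s=\pm1$ let $q_s(x)=x-sf(x)$. These functions are nondecreasing and $2$-Lipschitz, and they vanish at zero. We have $q_++q_-=2x$ and $x_t-sx_{t+1}=q_s(x_t)-sw_t$. Telescoping $\E x_t^2$ and $\E x_t$ gives
\begin{align}
\label{eq:balance}
\int q_+q_-\,d\nu\leq1,\qquad\Big|\int q_+\,d\nu\Big|\leq T^{-1/2}.
\end{align}

\emph{The estimator.} Let $\hat s$ minimize $\max_{t<T}|x_t-sx_{t+1}|$, and write $q=q_{\hat s}$. A \emph{grid interval} is a closed interval with endpoints in $T^{-1}\mathbb Z\cap[-T,T]$. For a grid interval $I$ containing $N_I\geq1$ of the states $x_0,\dots,x_{T-1}$, let $\bar q_I$ be the mean of $x_t-\hat sx_{t+1}$ over those states. Put $\beta=4\sqrt{\log T}$. For $x\geq0$ define
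\[
\hat q(x)=\max_{I\subset[0,x]}\big(\bar q_I-\beta/\sqrt{N_I}\big)_+,
\]
where an empty maximum is zero. Define $\hat q$ symmetrically for $x<0$. Let $\hat f(x)$ be $\hat s(x-\hat q(x))$ clipped to $[-|x|,|x|]$. Then $|\hat f-f|\leq|\hat q-q|$.

The sum of the noise over the first $N$ visits to $I$ is subgaussian with variance proxy $N$. Take a union bound over the $O(T^5)$ pairs $(I,N)$. It is then likely that $|\sum_{t:x_t\in I}w_t|\leq\beta\sqrt{N_I}$ for all $I$. On this event, $\hat q(x)$ lies between $0$ and $q(x)$ for every $x$.

For $1\leq A\leq\sqrt T$, say that $f$ is \emph{$A$-rigid with sign $+$} if $|q_+|\leq1/A$ at one of the points $\pm A$. Say that $f$ is \emph{$A$-rigid with sign $-$} if $|q_-|\leq1/A$ at both points. Each property persists when $A$ decreases.

\emph{Step 1: if $f$ is $A$-rigid with sign $s$, then $\int|q_s|\,d\nu\leq5/A$.} Suppose that $q_s(A)\leq1/A$. For $x\geq A$ we have $q_{-s}(x)\geq2A-1/A\geq A$. Hence $q_s\leq(1+q_+q_-)/A$ on $[0,\infty)$, and by \eqref{eq:balance} the integral over this half-line is at most $2/A$. The same argument applies at $-A$, which settles $s=-$. For $s=+$, the second bound in \eqref{eq:balance} controls the remaining half-line.

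\emph{Step 2: if $f$ is not $A$-rigid with either sign, the chain mixes.} We show that there are an invariant law $\pi$ and an integer $h\asymp A^2\log^3T$ such that, for all $t$,
\begin{align}
\label{eq:mix}
\Prob(|x_t|>CA\log T)\leq T^{-20},\qquad\E\,d_{TV}(P^h(x_t,\cdot),\pi)\leq T^{-10}.
\end{align}
Let $c=1/(3A)$. After a reflection we may assume that $q_+(A)$, $-q_+(-A)$ and $q_-(A)$ all exceed $3c$. Then $|f(x)|\leq x-3c$ for $x\geq A$, and $x+3c\leq f(x)\leq|x|$ for $x\leq-A$. In both cases $|f(x)-c|\leq|x-c|-c$. For $|x|<A$ we have $|f(x)-c|\leq|x-c|+2c$. It follows that $V(x)=\cosh(c(x-c))$ satisfies
\[
PV(x)=e^{c^2/2}\cosh(c(f(x)-c))\leq e^{-c^2/2}V(x)+Cc^2.
\]
So $\sup_t\E V(x_t)\leq C$. Since the chain is Feller, it has an invariant law with $\int V\,d\pi\leq C$. This proves the tail bound in \eqref{eq:mix}, and the same bound under $\pi$.

Two chains that start within distance $D$ can be made to meet in $j$ steps. Drive them by the same noise, and push one toward the other by at most $D/j$ per step. The push costs at most $D^2/(2j)$ in relative entropy; this is the shifting argument of \citet{fmtt}. Take $D=2CA\log T$ and $j=\lceil D^2\rceil$. By Pinsker's inequality, the two $j$-step laws are within $1/2$ in total variation. Now couple the chain maximally with a stationary copy in $\lceil20\log_2T\rceil$ successive rounds of length $j$. Together with the tail bounds, this gives the second part of \eqref{eq:mix}.

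\emph{Step 3: the sign.} Put $b=\sqrt{6\log T}$, $A'=5b$ and $M=C\log^{3/2}T$. We claim that $|q(\xi)|\leq M$ is likely. We also claim that $\hat s=s$ is likely whenever $f$ is $A'$-rigid with sign $s$. If $f$ is not $A'$-rigid, the first claim follows from \eqref{eq:mix}. So assume that it is, with sign $s$.

Let $J_0=\{0\}$ and $J_{t+1}=f(J_t)+[-b,b]$. These intervals increase with $t$. It is likely that the noise of both trajectories is bounded by $b$, and then the data and $\xi$ lie in $J=J_T$. Since $J\subset J_{T+1}$, the lengths satisfy $|f(J)|\geq|J|-2b$. So there are $x\leq x'$ in $J$ and a sign $s'$ with $s'(f(x')-f(x))\geq|J|-2b$. In particular $x'-x\geq|J|-2b$. The oscillation of $q_{s'}$ on $J$ is therefore at most
\[
\big(x'-x-|J|+2b\big)+2\big(|J|-(x'-x)\big)\leq4b,
\]
and so $|q_{s'}|\leq4b$ on $J$. Rigidity lets the intervals $J_t$ advance by $b-1$ per step until they contain a point $x\in\{\pm A'\}$ with $|q_s(x)|\leq1$. At this point $|q_{-s}(x)|\geq10b-1$, so $s'=s$. Both claims follow once we show that $\hat s=s$ is likely.

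It is likely that $\max_t|x_t-sx_{t+1}|\leq5b$. If also $\hat s\neq s$, the same bound holds for both signs, and so $|x_t|\leq A'$ for all $t<T$. Split time into disjoint windows of length $j=\lceil A'^2\rceil$. Suppose that $s=+$ and, after a reflection, $q_+(A')\leq1/A'$. Then $w_t=x_{t+1}-x_t+q_+(x_t)$, so confinement forces
\[
\sum_{t\in\text{window}}w_t\leq2A'+j/A'\leq4\sqrt j
\]
in every window. If $s=-$, then $w_t=x_{t+1}+x_t-q_-(x_t)$, and the same bound holds for $\sum(-1)^tw_t$. These events are independent, and each has a fixed probability below one. So confinement has probability at most $e^{-T/(Cj)}$.

\emph{Step 4: conclusion.} Let $A=T^{1/3}\geq A'$. If $f$ is $A$-rigid with sign $s$, it is likely that $\hat s=s$ and $|\hat q-q|\leq|q_s|$. Step 1 then bounds the risk by $O(T^{-1/3})$.

Otherwise take $h$ from Step 2, and let $\gamma=Ch\log T/T\asymp T^{-1/3}\log^4T$. By \eqref{eq:mix}, $d_{TV}(\nu,\pi)\leq\gamma$. Also, for each $i<h$, the observed subsequence $x_{i+h},x_{i+2h},\dots$ is within $T^{-9}$ of an i.i.d.\ sample from $\pi$. By the Chernoff bound and a union bound, it is likely that every grid interval with $\pi(I)\geq\gamma$ has
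\[
N_I\geq\gamma T/4\geq T^{2/3}\log T.
\]
The density of $\pi$ is at most one. So every interval $[\theta,x]\subset[0,T]$ of $\pi$-mass at least $2\gamma$ contains such a grid interval, and then $\hat q(x)\geq q(\theta)-8T^{-1/3}$. Fix $a>0$ and take $\theta=\inf\{x:q(x)\geq a\}$. It follows that the set
\[
\{x\in[0,T]:\ \hat q(x)+8T^{-1/3}<a\leq q(x)\}
\]
has $\pi$-mass at most $2\gamma$, and hence $\nu$-mass at most $3\gamma$. Integrating over $a\in(0,M]$ gives
\[
\int_{\{0\leq x\leq T,\ q(x)\leq M\}}(q-\hat q)\,d\nu\leq8T^{-1/3}+3M\gamma\lesssim T^{-1/3}\log^6T.
\]
The negative half-line is handled in the same way. By Steps 2 and 3, it is likely that $|\xi|\leq T$ and $|q(\xi)|\leq M$. This completes the proof. \hfill$\blacksquare$

\end{document}
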